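# Asymptotically Sharp Limits on the Stabilization Time of Unsaturated Axis–Angle Attitude Control with Constant Damping: Synthesis and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axis–angle attitude control laws let the designer choose the proportional effort as a function of the rotation error, and this freedom has been used to shorten the stabilization time. We determine how much it can achieve for an ideal rigid body, when the damping gain is a constant scalar and the commanded torque must stay within a norm bound. Let $a$ be the angular acceleration available about the major axis, $\varepsilon$ the attitude tolerance, and $L=\ln(2\pi/\varepsilon)$. As $\varepsilon\to0$, the least worst-case stabilization time from rest has order $\sqrt{2\pi L/a}$, whereas the laws of Gonçalves, Bena, and Pérez-Arancibia need at least order $L$, however their two gains are tuned. If the error may not leave the tolerance band after entering it, the sharp constant is $2\sqrt2$ for concave class $\mathcal K$ efforts, $1+\sqrt2$ for class $\mathcal K$ efforts, and $\frac{\sqrt3}{2}(1+\sqrt2)$ for all positive piecewise continuous efforts. An explicit law attains $1+\sqrt2$. If re-entry is allowed, the sharp constant for the last class is $\sqrt3$, while class $\mathcal K$ efforts cannot go below $2$. For tumbles with rates up to a fixed $W\in(0,\sqrt a)$, the least time is asymptotic to $3WL/(2a)$, and switching the proportional effort does not reduce it.

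## I. Introduction

The usual quaternion-based attitude controller applies a proportional torque along the attitude-error Euler axis, scaled by $\sin\frac\Theta2$, where $\Theta$ is the rotation error. Gonçalves, Bena, and Pérez-Arancibia [1] replaced this factor with a class $\mathcal K$ function on $[0,2\pi)$. They studied the choices $\frac\Theta2$ and $2\sin\frac\Theta4$, proved uniform asymptotic stability, and reported shorter stabilization times in simulations from rest. They also tested the second choice in throw launches, using the switching scheme of [3]. Two rules guided their design: the effort should increase with the error, and its slope should decrease in order to avoid saturation. They left the treatment of saturation open. Their subsequent paper [2] adds the time derivative of the proportional term to the law and suggests a sigmoid effort. Neither paper bounds the stabilization time that the family can attain.

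Near-minimum-time responses can be obtained by saturating on purpose [4], [5], and faster-than-exponential convergence by making the damping state dependent [6]. Those mechanisms, and the derivative term of [2], lie outside the family of [1] and are not covered here. The closest mathematical results that we know concern one fixed nonlinearity. Hadeler and Rothe [7] studied reaction–diffusion fronts, whose profiles solve the equation of a damped nonlinear spring and can approach equilibrium along the fast eigendirection. Attouch, Chbani, and Riahi [8] and Aujol, Dossal, and Rondepierre [9] found decay rates for inertial gradient systems with vanishing damping, including the factor $\frac23$ associated with conical potentials. We use both ideas.

In this paper, we optimize over the whole family of [1], including the damping gain, under a torque limit. From rest, the optimum grows like the square root of $\ln(1/\varepsilon)$. We find its leading constant in four cases, which shows that each of the two design rules has a cost. The lower bounds come from comparing two motions under the same law: the faster it brings in a distant initial state, the slower it must bring in a nearby one. For tumble recovery, we obtain a different sharp limit from a quantity whose decay no effort along the Euler axis can alter. All sharp statements are asymptotic in $\varepsilon$. For class $\mathcal K$ efforts with re-entry allowed, we determine the order of growth from rest but only bracket the constant.

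Section II states the model and the figure of merit. Section III constructs the laws and proves the lower bounds. Section IV evaluates the estimates for the parameters of [1], and Section V lists what remains open. Three longer arguments are in the Appendix.

***Notation–***

1. Bold symbols denote vectors, matrices, and quaternions. The Euclidean norm is $\|\cdot\|$, the quaternion product is $\otimes$, and $z_+=\max\{z,0\}$.
2. Dots denote derivatives with respect to time $t$, and primes denote derivatives with respect to normalized time $s$.
3. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $\varepsilon\to0$.

## II. Background

Let the reference attitude be constant. Write the attitude-error quaternion as $\boldsymbol q=[m\ \boldsymbol n^T]^T$, with $m=\cos\frac\Theta2$ and $\boldsymbol n=\boldsymbol u\sin\frac\Theta2$, and let $\boldsymbol\omega$ be the angular-velocity error. The laws of [1] have the form

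$$\boldsymbol\tau=\boldsymbol J\left[\alpha(\Theta)\boldsymbol u+k\boldsymbol\omega\right]+\boldsymbol\omega\times\boldsymbol J\boldsymbol\omega, \tag{1}$$

where $\boldsymbol J$ is the inertia matrix, $k>0$ is the damping gain, and $\alpha$ is the *effort*. The closed-loop dynamics are

$$\dot{\boldsymbol q}=\tfrac12\begin{bmatrix}0\\ \boldsymbol\omega\end{bmatrix}\otimes\boldsymbol q,\qquad \dot{\boldsymbol\omega}=-\alpha\boldsymbol u-k\boldsymbol\omega. \tag{2}$$

Solutions are understood in Carathéodory's sense, and $\boldsymbol u$ is any unit vector when $\boldsymbol n=\boldsymbol0$.

We consider three classes of efforts on $[0,2\pi)$.

- The class $\mathcal P$ consists of the piecewise continuous functions with $\alpha(0)=\alpha(0^+)=0$ that have a positive lower bound on each compact subset of $(0,2\pi)$.
- The class $\mathcal K$ consists of its continuous, strictly increasing members.
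- The class $\mathcal C$ consists of the concave members of $\mathcal K$.

A law is *admissible* if $\|\boldsymbol\tau\|\le\bar\tau$ along every motion that starts at rest with $\Theta<2\pi$. Its *stabilization time* $T$ is the least time after which $\Theta\le\varepsilon$ on all these motions.

The figure of merit in [1] is the time of first entry into the tolerance band. This measures stabilization only if the error then stays in the band. We call a law *single-entry* if this is so for every motion from rest, as it is in the simulations of [1]. For a class $\mathcal F$, let $T_{\mathcal F}$ be the infimum of $T$ over admissible pairs $(\alpha,k)$ with $\alpha\in\mathcal F$. Let $T^{\rm se}_{\mathcal F}$ be the infimum over those that are also single-entry. The pairs may depend on $\varepsilon$.

Let $\lambda$ be the largest eigenvalue of $\boldsymbol J$, and define

$$a=\frac{\bar\tau}{\lambda},\qquad L=\ln\frac{2\pi}{\varepsilon},\qquad t_\varepsilon=\sqrt{\frac{2\pi L}{a}}.$$

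For a unit vector $\boldsymbol e$, we have $\|\boldsymbol e\times\boldsymbol{Je}\|\le\|\lambda\boldsymbol e-\boldsymbol{Je}\|$. Diagonalizing $\boldsymbol J$ then gives $\|\boldsymbol{Je}\|^2+\|\boldsymbol e\times\boldsymbol{Je}\|^2\le\lambda^2$. These two vectors are orthogonal, so

$$\|c\boldsymbol{Je}+w^2\boldsymbol e\times\boldsymbol{Je}\|\le\lambda\max\{|c|,w^2\}. \tag{3}$$

A motion from rest is a rotation about a fixed axis. Let $x$ be its signed angle multiplied by $k^2/a$, and let $s=kt$. Then

$$x''+x'+g(x)=0, \tag{4}$$

where $g$ is odd and $g(x)=\alpha(ax/k^2)/a$ for $x\ge0$. The operating range, the tolerance, and the stabilization time become

$$D=\frac{2\pi k^2}{a},\qquad \delta=De^{-L},\qquad S=kT,\qquad\text{so that}\qquad \frac{T}{t_\varepsilon}=\frac{S}{\sqrt{DL}}. \tag{5}$$

Starting about the major axis shows that admissibility requires $g\le1$, which implies $|x'|\le1$. Conversely, by (3), a law with $g\le1$ is admissible if $D\ge2\pi$ and $|x''|\le1$ along all motions from rest. The last inequality holds automatically while $|x|$ decreases.

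## III. Fastest Axis–Angle Attitude Control Laws

### A. Controller Synthesis

A large initial error produces a long phase at nearly constant speed. We shape the effort so that this phase ends on the fast eigendirection of the equilibrium, as the fronts in [7] do. With $\beta=1/\sqrt2$ and $\phi(x)=\tanh\beta x$, let

$$g_*=\phi\Big(1-\frac{d\phi}{dx}\Big)=(1-\beta)\phi+\beta\phi^3. \tag{6}$$

For $D=2L$, this is the class $\mathcal K$ law

$$k=\sqrt{\frac{aL}{\pi}},\qquad \alpha(\Theta)=a\left[\Big(1-\frac1{\sqrt2}\Big)\tanh\frac{L\Theta}{\sqrt2\,\pi}+\frac1{\sqrt2}\tanh^3\frac{L\Theta}{\sqrt2\,\pi}\right]. \tag{7}$$

If monotonicity is not required, we can also place a *trap* inside the band by setting $g(x)=x/(2\delta)$ on $[0,\delta]$. A motion that crosses the whole band then has speed at least $\sqrt{(\delta^2-x^2)/(2\delta)}$. The dissipated energy is the integral of the speed over distance. Therefore,

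$$\text{a full crossing dissipates at least }\delta^{3/2}\text{ and lasts at most }\pi\sqrt{2\delta}. \tag{8}$$

**Proposition 1.** *As $\varepsilon\to0$, the ratios*

$$T^{\rm se}_{\mathcal C}/t_\varepsilon,\qquad T^{\rm se}_{\mathcal K}/t_\varepsilon,\qquad T^{\rm se}_{\mathcal P}/t_\varepsilon,\qquad T_{\mathcal P}/t_\varepsilon$$

*have upper limits no greater than, respectively,*

$$2\sqrt2,\qquad 1+\sqrt2,\qquad \tfrac{\sqrt3}{2}(1+\sqrt2),\qquad \sqrt3. \tag{9}$$

*The law (7) achieves the second bound.*

*Proof.* *Class $\mathcal K$.* Take $g=g_*$, start from rest at $x_0\in(0,D)$, and put $z=x'+\phi(x)$. Equations (4) and (6) give $z'=-(1-d\phi/dx)z$, so $0<z\le e^{-(1-\beta)s}$. In particular, $x'\ge-\beta x$. Thus $x$ decreases without reaching zero, and the law is single-entry and admissible for $D\ge2\pi$.

The function $Y=\sinh\beta x$ satisfies $Y'\le-\beta Y+\beta z(1+Y)$, and $\int_0^\infty\beta z\,ds\le1+\sqrt2$. Gronwall's inequality yields

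$$x\le\frac Y\beta\le\frac{e^{1+\sqrt2}}{\beta}\left[\frac{e^{\beta(x_0-s)}}2+\frac{\beta e^{-(1-\beta)s}}{2\beta-1}\right]\le8e^{\beta(D-s)}+28e^{-(1-\beta)s}. \tag{10}$$

For $D=2L$, this gives $S\le(2+\sqrt2)L+O(1)$, and the bound follows from (5).

*Class $\mathcal C$.* Take $g=\tanh\frac x4$ and $D=2L$. Since $g\le x/4$, the sector $-x/2\le x'\le0$ is invariant, so the law is single-entry and admissible. The variable $w=x+x'\in[x/2,x]$ satisfies $w'\le-\tanh\frac w4$. Integrating gives $x\le8\sinh\frac w4\le4e^{(D-s)/4}$.

For $s\ge D$, let $Y=e^{(s-D)/2}x$. Then $Y(D)\le4$, $Y'(D)\le2$, and

$$Y''=e^{(s-D)/2}\Big(\frac x4-\tanh\frac x4\Big)\le e^{(s-D)/2}\frac{x^3}{192}\le\tfrac13e^{(D-s)/4}.$$

Hence $Y\le4+4(s-D)$, and $S\le4L+O(1)$.

*Class $\mathcal P$, single entry.* Let $D=\frac32L$ and $\eta=\delta^{3/4}$. Use the trap, and set $g(x)=g_*(\max\{x,\eta\})$ for $x>\delta$. By (10), every motion reaches $[0,\eta]$ by time $\frac34(2+\sqrt2)L+O(1)$.

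Its speed on arrival is at most $\beta\eta$. It remains so on $(\delta,\eta]$, because $g_*(\eta)\le\beta\eta$. On that interval, $(x+x')'=-g_*(\eta)\le-\eta/5$ for small $\eta$, so the passage takes time at most $10$. The motion enters the band with kinetic energy at most $\delta^{3/2}/4$, and by (8) it never leaves. Inside the band, $|g|\le\frac12$ and the speed is $o(1)$, so the law is admissible.

The last bound in (9) is proved in Appendix A. $\square$

### B. Comparison of Closed-Loop Motions

Let $U(x)=\int_0^xg$. The *swing from $y>0$* is the motion of (4) from rest at $y$ to its next point of rest, $-P(y)$. We put $P(y)=0$ if the motion tends to zero without stopping. By symmetry, every motion from rest consists of the swings from $y,P(y),P(P(y)),\dots$, alternately reflected.

Regard the speed $v$ and the energy $E=U+v^2/2$ of a swing as functions of $x$. Outside $[-P(y),y]$, extend $v$ by zero and $E$ by constants. The swing from $0$ has $E\equiv0$. Then

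$$\frac{dE}{dx}=v=\sqrt{2(E-U)_+},\qquad\text{and}\qquad \frac{dv}{dx}=1-\frac gv\quad\text{where }v>0. \tag{11}$$

**Lemma 1.** *Consider swings from $y_1>y_2\ge0$, and let $\Delta=E_1-E_2$.*

*(a) The gap $\Delta$ is nonnegative and does not increase as $x$ decreases. Consequently, $v_1\ge v_2$, and $P$ is nondecreasing and continuous.*

*(b) Wherever $v_1>0$, we have $d\Delta/dx\le2\Delta/(v_1+v_2)$.*

*(c) On $(0,y_2)$, the difference $v_1-v_2$ does not increase as $x$ decreases.*

*Proof.* The right-hand side of the first equation in (11) is nondecreasing in $E$. Hence $|\Delta|$ cannot grow as $x$ decreases. This gives uniqueness in that direction and proves (a). Part (b) follows from $d\Delta/dx=v_1-v_2$ and $v_1^2-v_2^2\le2\Delta$. Part (c) follows from the second equation in (11). $\square$

**Lemma 2.** *Suppose $b>0$ and $P(y)\le b<y$. Let $\Gamma=E(b)-U(P(y))$ be the energy that the swing from $y$ dissipates after passing $b$. Then*

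$$\tfrac12v(b)^2\le\Gamma\le\max\{16b^2,\,4b\sqrt{U(b)}\}.$$

*If also $g$ is nondecreasing and $y\ge2b$, then $\Gamma\le25b^2$ and $g(b)\le52b$.*

*Proof.* The first inequality holds because $U(P(y))\le U(b)$. Next,

$$\Gamma=\int_{-P(y)}^bv\,dx\le2b\sqrt{2\Gamma+2U(b)}. \tag{12}$$

Distinguishing the cases $\Gamma\ge U(b)$ and $\Gamma<U(b)$ gives the second inequality.

Now let $g$ be nondecreasing, and put $w=v(b)$. Since $dv/dx\le1$ for $x>0$, every $\ell\in(0,y-b]$ satisfies

$$\ell g(b)\le U(b+\ell)-U(b)\le\tfrac12w^2+\int_b^{b+\ell}v\,dx\le\tfrac12w^2+\ell(w+\ell). \tag{13}$$

For $\ell=b$, this gives $U(b)\le bg(b)\le2\Gamma+2b^2$. Substitution into (12) yields $\Gamma^2\le24b^2\Gamma+16b^4$, and both claims follow. $\square$

### C. Lower Bounds

We now show that none of the constants in (9) can be reduced.

**Proposition 2.** *As $\varepsilon\to0$, the four ratios in Proposition 1 converge to the constants in (9). In addition, $T_{\mathcal K}\ge(2-o(1))\,t_\varepsilon$.*

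*Proof.* All error terms below are uniform in the law. Consider an admissible law, and put $R=S/\sqrt D$. Every constant in question is less than $3$, so we may assume $R\le3\sqrt L$.

*Step 1: the size of the damping gain.* The motion from $3D/4$ crosses $[D/4,3D/4]$ within time $S$. Thus its speed reaches $D/(2S)$, and $D\le2S$. It follows that $D\le36L$ and $\delta\to0$.

When $\delta\le\frac1{16}$, Lemma 2 and $U(\delta)\le\delta$ show that the last entry into the band has $\Gamma\le4\delta^{3/2}$ and $E\le2\delta$. Since $E'=-v^2\ge-2E$, we obtain $e^{-2S}D^2/(8S^2)\le2\delta$, that is,

$$2S\ge L-2\ln(4R). \tag{14}$$

Therefore $S$ and $D=S^2/R^2$ both lie between fixed positive multiples of $L$, and $\ln(1/\delta)=L+O(\ln L)$.

Call the motion from $D-1$ the *long motion*. It needs time at least $D-3$ to reach $x=2$. On its first passage through $[1,2]$, its speed is at least $1/S$ at some point $x_*$.

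*Step 2: single entry in $\mathcal K$ and $\mathcal P$.* Let $v_1$ be the speed of the first swing of the long motion, and $v_2$ that of the swing from $x_*$. Both motions must reach the band by time $S$, so

$$\int_\delta^{x_*}\frac{dx}{v_1}\le S-D+3,\qquad \int_\delta^{x_*}\frac{dx}{v_2}\le S.$$

Their gap is at least $1/(2S^2)$ at $x_*$. By the single-entry property and Lemma 2, it is $O(\delta^{2\chi})$ at $\delta$, where $\chi=1$ for $\mathcal K$ and $\chi=\frac34$ for $\mathcal P$. Lemma 1(b) and the Cauchy–Schwarz inequality give

$$\chi L-O(\ln L)\le\int_\delta^{x_*}\frac{dx}{v_1+v_2}\le\int_\delta^{x_*}\left[\frac{\beta^2}{v_1}+\frac{(1-\beta)^2}{v_2}\right]dx.$$

With $\beta=1/\sqrt2$, we obtain

$$(2-\sqrt2)S\ge\chi L+\tfrac12D-O(\ln L)\ge\sqrt{2\chi LD}-O(\ln L).$$

By (5), $T/t_\varepsilon\ge(1+\sqrt2)\sqrt\chi-o(1)$.

*Step 3: single entry in $\mathcal C$.* Along the first swing of the long motion, $\xi=v/x-\frac12$ starts at $-\frac12$ and satisfies

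$$\xi'=\xi^2+g(x)/x-\tfrac14.$$

By concavity, $g(x)/x$ is nondecreasing in time. Hence $\xi$ can become positive only after $g(x)/x$ exceeds $\frac14$, and from then on $\xi'\ge\xi^2$. At entry, Lemma 2 gives $\xi\le8$.

The times with $\xi\le1/S$ contribute at most $1$ to $\int\xi\,ds$. At the other times, $\xi\le\xi'/\xi$, so they contribute at most $\ln(8S)$. Integrating $v/x$ from the passage through $x=1$ until entry gives

$$\ln(1/\delta)\le\tfrac12(S-D+3)+1+\ln(8S).$$

Thus $S\ge D+2L-O(\ln L)\ge2\sqrt{2DL}-O(\ln L)$.

*Step 4: re-entry allowed.* Let $y_0=D-1$ and $y_{j+1}=P(y_j)$. Since $dv/dx\ge1$ for $x<0$, we have $y_1\le v(0)\le1\le x_*$.

During the swing from $y_j$, let $\Delta$ be its gap to the swing from $y_{j+1}$. At the end of this swing, $\Delta=U(y_{j+1})-U(y_{j+2})$, which is also the gap at the start of the next swing. So $\Delta$ is a continuous function of time along the long motion. Lemma 1(b) gives $\Delta'\ge-2\Delta$.

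At the first passage through $x_*$, we have $\Delta\ge1/(2S^2)$. For $b\in[\delta,1]$, the value of $\Delta$ at the last entry into $[-b,b]$ is the quantity $\Gamma$ of Lemma 2. This entry therefore occurs no earlier than

$$D-3+\tfrac12\ln\frac1{2S^2\Gamma}. \tag{15}$$

Taking $b=\delta$ gives $S\ge D+\frac34L-O(\ln L)\ge\sqrt{3DL}-O(\ln L)$.

Appendix B strengthens this to $S\ge D+(1-o(1))L$ for class $\mathcal K$, which gives the final claim. $\square$

For single-entry laws, concavity thus costs the asymptotic factor $4-2\sqrt2\approx1.17$, and monotonicity costs a further $2/\sqrt3\approx1.15$. When re-entry is allowed, monotonicity still costs at least $2/\sqrt3$. Keeping the shapes of [1] costs an unbounded factor.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. For small $\varepsilon$, every admissible law whose effort is a positive multiple of $\sin\frac\Theta2$, $\frac\Theta2$, or $2\sin\frac\Theta4$ has $T\ge cL/\sqrt a$, whatever the value of $k$.*

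*Proof.* Each shape has supremum at least $1$ and is at most $\Theta/2$. Hence $\alpha\le a\Theta/2$, that is, $g(x)\le\pi x/D$.

If $D\ge4\pi$, the sector $0\le v\le2\pi x/D$ is invariant, so $S\ge LD/(2\pi)$. If $D<4\pi$, then (14) applies, and either $R\ge L$ or $S\ge L/3$. In every case, $R$ is at least a fixed multiple of $L$, and $T=R\sqrt{2\pi/a}$. $\square$

### D. Tumble Recovery

Fix $W>0$. We now require the torque bound, and measure $T$, over all solutions with arbitrary initial attitude and $\|\boldsymbol\omega(0)\|\le W$. Re-entry is allowed. To cover switching schemes, the lower bound permits $\alpha$ to be any measurable scalar signal of either sign. It also permits settling near either quaternion that represents the target.

**Proposition 3.** *(a) Every such law (1) with constant $k>0$ satisfies $T\ge\frac{3W}{2a}L-O(1)$, where the error term depends only on $\boldsymbol J$, $\bar\tau$, and $W$.*

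*(b) If $W^2<a$, or if $\boldsymbol J$ is a multiple of the identity, then the infimum of $T$ over class $\mathcal K$ laws without switching is $\big(\frac{3W}{2a}+o(1)\big)L$.*

*Proof.* Let $\boldsymbol\mu=\boldsymbol n\times\boldsymbol\omega$. Since $\dot{\boldsymbol n}=\frac12(m\boldsymbol\omega+\boldsymbol\omega\times\boldsymbol n)$ and $\boldsymbol n\times\boldsymbol u=\boldsymbol0$, we have $\dot{\boldsymbol\mu}=\frac12\boldsymbol\omega\times\boldsymbol\mu-k\boldsymbol\mu$. Therefore, regardless of $\alpha$,

$$\|\boldsymbol\mu(t)\|=e^{-kt}\|\boldsymbol\mu(0)\|. \tag{16}$$

This is the damped form of the classical conservation law for central forces.

Let $\boldsymbol e$ be a major axis. Start with $\boldsymbol\omega=W\boldsymbol e$, $m=0$, and $\boldsymbol n\perp\boldsymbol e$. The torque bound keeps $\alpha$ bounded near $t=0$, so $\boldsymbol e^T\boldsymbol\tau\to\lambda kW$ as $t\to0$. Hence $k\le a/W$.

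For $t\ge T$, we have $\|\boldsymbol n\|\le\varepsilon/2$, and $m$ has constant sign. The torque bound also gives $\|\dot{\boldsymbol\omega}\|\le C(1+\|\boldsymbol\omega\|^2)$, with $C$ depending only on $\boldsymbol J$ and $\bar\tau$.

Suppose $w=\|\boldsymbol\omega(T)\|\ge C_1\sqrt\varepsilon$, where $C_1$ is large compared with $\sqrt C$ and $\varepsilon$ is small. During the next $8\varepsilon/w$ seconds, $\boldsymbol\omega$ changes by at most $w/4$. The component of $\boldsymbol n$ along $\boldsymbol\omega(T)$ then moves in one direction at rate at least $w/4$. It changes by at least $2\varepsilon$, which is impossible.

Thus (16) gives $We^{-kT}\le C_1\varepsilon^{3/2}$, which proves (a). The upper bound in (b) is proved in Appendix C. $\square$

The quantity $\boldsymbol\mu$ vanishes when the body starts at rest or spins about its Euler axis. These are the initial states simulated in [1] and [2], so those simulations cannot reveal this limit.

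## IV. Numerical Evaluation

The estimate (10) is also useful at ordinary tolerances. The simulations in [1] use $k=100\ \mathrm s^{-1}$ and a proportional gain of $1000$, so the effort $2000\sin\frac\Theta4$ requires $a=2000\ \mathrm{rad/s^2}$. We keep these values of $k$ and $a$ and use (6), for which $x=5\Theta$ and $D=10\pi$.

All three efforts simulated in [1] satisfy $\alpha\le500\Theta$. Their motions from rest therefore obey $|\dot\Theta|\le(50-20\sqrt5)\Theta$, which gives $T\ge L/5.28$ s. Every admissible law with this $k$ obeys $|\dot\Theta|\le20$ rad/s. Table I lists the resulting bounds. They are evaluations of these inequalities, not simulation or flight data.

**Table I.** Worst-case stabilization time from rest, in seconds.

| Tolerance | Laws of [1] | Law (6) | Any admissible law with $k=100$ |
|---|---|---|---|
| $15^\circ$ | $\ge0.60$ | $\le0.34$ | $\ge0.30$ |
| $1^\circ$ | $\ge1.11$ | $\le0.38$ | $\ge0.31$ |
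| $0.01^\circ$ | $\ge1.98$ | $\le0.45$ | $\ge0.31$ |

The new effort has a larger slope at the origin, about $2071\ \mathrm s^{-2}$ instead of $500\ \mathrm s^{-2}$, and so amplifies attitude noise more.

## V. Conclusions and Future Research

With constant damping and no saturation, shaping the axis–angle effort reduces the worst-case stabilization time from rest to order $\sqrt{\ln(1/\varepsilon)}$, and no further. The explicit law (7) is asymptotically optimal among single-entry class $\mathcal K$ laws, and nonmonotone efforts are strictly faster. For tumbles, a time of order $\ln(1/\varepsilon)$ is unavoidable, even with switching.

When re-entry is allowed, we have shown only that $2-o(1)\le T_{\mathcal K}/t_\varepsilon\le1+\sqrt2+o(1)$. The exact constant is open, as is that for $T_{\mathcal C}$. Our constructions also assume an exact model. The one in Appendix A is finely tuned and serves to prove sharpness rather than to be flown. The best constants under inertia uncertainty remain to be found.

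## Appendix

### A. Upper Bound for $T_{\mathcal P}$ in Proposition 1

We construct a self-similar effort under which one oscillating motion decays at a rate close to $1$, while all others decay at rate at least about $\frac12$. We then feed distant initial states into the fast motion.

Fix a large $\sigma$, and let $\rho=e^{-\sigma}$. In this subsection, implied constants are absolute, and $c_\sigma$ and $C_\sigma$ are positive constants that depend only on $\sigma$. For $h\in[\frac14,1]$, define an odd function $G$ by $G(\rho x)=\rho G(x)$ and

$$G(x)=\begin{cases}h,&\frac12<x\le1\quad(\text{the wall}),\\[2pt] \min\{\tfrac12,\tfrac14(x-1+\sqrt\rho)\},&1<x\le\frac1{2\rho}\quad(\text{the terrace}).\end{cases}$$

The wall and terrace of *level $j$* are these intervals multiplied by $\rho^j$. Scaling by $\rho$ maps motions to motions and preserves time. We have $c_\sigma x\le G(x)\le2x$ for $x>0$. Also, $G\le\rho$ on $(0,\frac12]$, and $G\le\rho/2$ on $(\rho,\frac12]$. Below, $U$ and $P$ refer to $G$.

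We use two consequences of (11):

$$P(y)\le v(0)\le P(y)+\sqrt{2U(P(y))}, \tag{17}$$

$$P(y)\ge b\quad\Longrightarrow\quad v(x)\ge x+b\ \text{ on }[-b,b]. \tag{18}$$

For (17), note that $dv/dx\ge1$ for $x<0$ and that $d\sqrt{2E}/dx\le1$. For (18), note that $\sqrt{2(E-U(b))}$ is at most $v$ and has derivative at least $1$ on $(-b,b)$.

*Step 1: fast points.* Call $y\in(\frac12,1]$, and its scaled copies, *fast* if $P(y)\ge\rho/2$. For such a swing, (18) gives $v(\rho/2)\ge\rho$. Since $v'=G-v$ and $G\le\rho$, it follows that $v\ge\rho$ on $[\rho/2,\frac12]$.

On $(\rho,\frac12]$, we then have $dv/dx\ge\frac12$. Hence

$$v(\tfrac12)>\tfrac14,\qquad U(y)-U(\tfrac12)>\tfrac1{32}. \tag{19}$$

On the same interval, $v-\rho/2$ decays at least as fast as $e^{-s}$. It starts below $1$ and ends at or above $\rho/2$, so the passage takes time at most $\sigma+\ln2$. The wall takes bounded time because $(x+x')'=-h$ there. The interval $[0,\rho]$ takes time at most $2$. Thus a swing from a fast point reaches zero within $\sigma+O(1)$.

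*Step 2: choice of $h$.* For $h=\frac14$, the swing from $1$ has $v(\frac12)<\frac14$, so $P(1)<\rho/2$. For $h=1$, direct integration gives $v(\frac12)>0.6$. Since $d\sqrt{2E}/dx\le1$, we get $E(-0.05)>\frac1{800}>U(0.05)$, so $P(1)>0.05$.

Solutions of the first equation in (11) are unique in the direction of decreasing $x$, and therefore depend continuously on $h$. We fix $h$ such that $P(1)=2\rho$.

*Step 3: terrace points.* Let $y\in(1,\frac1{2\rho}]$ and $\xi=x-1+\sqrt\rho$. On the terrace, $G\le\xi/4$, so $v\le\xi/2$. At $x=1$, the gap to the swing from $1$ is therefore at most $\rho/8$.

By Lemma 1(a) and (19), the speeds of the two swings differ by at most $\rho/2$ at $x=\frac12$. By Lemma 1(c), the same holds at $x=0$. The swing from $1$ has $v(0)\le4\rho$ by (17). Hence

$$2\rho\le P(y)\le5\rho\qquad\text{for all }y\in(1,\tfrac1{2\rho}]. \tag{20}$$

Call the points of $(1,5]$, and their scaled copies, *near*. From a near point, $\xi$ is at most $2$ after a bounded time. The motion is then linear and critically damped, so $\xi\le(2+s)e^{-s/2}$ after a further time $s$, until it reaches $x=1$. This takes at most $\sigma+O(\ln\sigma)$. Afterwards, it is at least as fast as the swing from $1$. Thus it reaches zero within $2\sigma+O(\ln\sigma)$.

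From an arbitrary point, zero is reached within $C_\sigma$. To see this, scale to $y\in(1,1/\rho]$, use $(x+x')'\le-\sqrt\rho/4$ until $x=1$, and then compare with the swing from $1$.

*Step 4: outward legs.* An increasing positive function with $\xi''\le-c\xi$ can keep increasing for time at most $\pi/(2\sqrt c)$. Since $G\ge c_\sigma x$, every outward leg lasts at most $C_\sigma$.

An outward leg that ends at a fast or near point lasts only $O(1)$. Indeed, scale the endpoint to level $0$. By (19), the speed exceeds $\frac14$ while $|x|\le\frac12$. On the wall, apply the preceding observation with $\xi=|x|-\frac12$ and $c=\frac12$. On $(1,5]$, apply it with $\xi=|x|-1+\sqrt\rho$ and $c=\frac1{10}$.

*Step 5: the law.* We have $P(1)>\rho$, and (20) gives $P(\frac12)\le5\rho^2<\rho/2$. So there is $y_*\in(\frac12,1)$ with $P(y_*)=\rho y_*$. This point is fast. Let $v_*\in(\frac14,1)$ be the speed of its swing at $\frac12$, and put $r=1/v_*$. Take $D=\frac34L$ and

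$$g(x)=\begin{cases}x/(2\delta),&0\le x\le\delta,\\ rG(x/r),&\delta<x\le r/2,\\ 1,&r/2<x<D.\end{cases}$$

From now on, measure $x$ in units of $r$. The effort then equals $G$ between the band and $\frac12$, and equals $v_*$ beyond $\frac12$.

Normalize its potential to agree with $U$ just outside the band. Inside, the trap lowers the potential by at most $\delta/4$. By (11), a swing with the trap has no more energy than the same swing without it, and its speed is larger by at most $\sqrt\delta$. Crossing the band thus costs an extra energy of at most $2\delta^{3/2}$. By Lemma 1(a), the actual next amplitude $\tilde P(y)$ satisfies

$$0\le U(P(y))-U(\tilde P(y))\le2\delta^{3/2}, \tag{21}$$

provided that $U(P(y))-U(\delta/r)>2\delta^{3/2}$.

A motion starting at $\frac12+d/r$, with $0<d<D$, reaches $\frac12$ at a time $s\in[d,d+1]$, with speed $v_*(1-e^{-s})$. From there, it coincides with the motion from some wall point $y_0\in(\frac12,y_*)$. We treat $y_0$ as its first turning point.

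By (17), the swing from $y_*$ has $v(0)\le3\rho$. After its first zero crossing, every motion therefore has speed at most $3\rho+\sqrt\delta$ and amplitude at most $\rho$. In the original units, $|x'|$ and $|g|$ are then both at most $\frac12$. The law is admissible.

*Step 6: all motions.* Let $M$ be large in terms of $\sigma$. Let $N$ be the largest integer with $\rho^N\ge M\delta^{3/4}$. Then $N\le3L/(4\sigma)$, and $N/L\to3/(4\sigma)$.

For a point of level $j\le N$, (20) and monotonicity give $P(y)\ge2\rho^{j+2}$. Since $G\ge c_\sigma x$, (21) gives $\frac34P(y)\le\tilde P(y)\le P(y)$ if $M$ is large enough. Up to level $N$, it follows that:

- each turning point has a higher level than the preceding one;
- a wall point that is not fast is followed by a terrace point;
- a terrace point is followed by a near point.

The turning points up to level $N$ thus consist of some number $\ell$ of fast points, at most two other points, and then near points. By Steps 1, 3, and 4, the corresponding excursions from the band last at most $\sigma+O(1)$, $C_\sigma$, and $2\sigma+O(\ln\sigma)$, respectively.

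Beyond level $N$, the energy exceeds the potential at the edge of the band by at most $M^2\rho^{-2}\delta^{3/2}$. By (8), only a number of excursions bounded in terms of $\sigma$ remain, and each crossing between excursions takes time $O(1)$. The motion therefore settles by time

$$d+N\big(2\sigma+O(\ln\sigma)\big)-\ell\sigma+C_\sigma, \tag{22}$$

where $d=0$ for motions that start in $[0,\frac12]$.

*Step 7: distant motions.* Suppose the turning point with index $j\le N$ is $\rho^jy_j$, with $y_j\in(\frac12,y_*]$. Let $v_*-\nu_j$ be the speed at $\frac12$ of the swing from $y_j$. Step 5 gives $\nu_0\le e^{-d}$.

By Lemma 1(c), the gap between the swings from $y_*$ and $y_j$ is at most $3\rho\nu_j$ at zero. Write the next turning point as $\rho^{j+1}y_{j+1}$. Lemma 1(a), (21), and scaling give

$$0\le U(y_*)-U(y_{j+1})\le\frac{3\nu_j}{\rho}+2\delta^{3/2}\rho^{-2j-2}.$$

Suppose the right-hand side is at most $\frac1{32}$. Then (19) gives $y_{j+1}>\frac12$, so $y_j$ is fast. Moreover, $\nu_{j+1}$ is at most eight times the right-hand side, because $v_*>\frac14$. For $\rho\le\frac1{48}$, induction yields

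$$\nu_j\le(24/\rho)^je^{-d}+32\,\delta^{3/2}\rho^{-2j},$$

as long as $j\le N$ and this bound is at most $\frac14$.

The second term is at most $32/M^2\le\frac18$. Also, $N\ge D/(\sigma+4)$ for large $L$. Consequently, $\ell\ge d/(\sigma+4)-2$, and $d-\ell\sigma\le4D/\sigma+2\sigma$. Substitution into (22) gives

$$S\le\tfrac32L\Big(1+O\Big(\frac{\ln\sigma}{\sigma}\Big)\Big)+C_\sigma.$$

Divide by $\sqrt{DL}=\frac{\sqrt3}2L$. Letting $\varepsilon\to0$ and then $\sigma\to\infty$ proves the bound $\sqrt3$. $\square$

### B. Lower Bound for $T_{\mathcal K}$ in Proposition 2

We keep the setting of Step 4 in the proof of Proposition 2, with $g$ of class $\mathcal K$. Let $b$ be the least $x\in[\delta,1]$ with $g(x)\le Lx$. Then $U(b)\le Lb^2$, so Lemma 2 gives $\Gamma\le4\sqrt L\,b^2$. By (15), the last entry into $[-b,b]$ occurs no earlier than

$$D+\ln(1/b)-O(\ln L).$$

This suffices if $b\le4\delta$, so assume $b>4\delta$.

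On $[\delta,b)$, we have $g(x)>Lx>52x$. The last assertion of Lemma 2 then implies $P(y)>\frac12\min\{y,b\}$ for $y\ge2\delta$. After its last entry into $[-b,b]$, the long motion therefore has consecutive amplitudes that begin in $(b/2,b]$ and end in $(\delta,2\delta)$, each more than half the preceding one. These swings are completed before time $S$.

Consider one of them, from $y$ to $z=P(y)$, with duration $s_0$. Put $\ell=y-z\le z$, $w=v(z)$, and $\kappa=g(z)/z\ge L$. Lemma 2 gives $w^2\le8\sqrt\kappa\,z^2$. The speed on $[-z,z]$ is thus at most $2\sqrt\kappa\,z$, so $s_0\ge\kappa^{-1/2}$.

The passage from $z$ to $-z$ dissipates exactly $w^2/2$. Integrating $(xx'+x^2/2)'=v^2-xg(x)$ over this passage gives

$$\tfrac12w^2=zw+\int xg(x)\,ds\le zw+\kappa z^2s_0.$$

We combine this with (13), applied at $z$, and divide by $\kappa z^2$:

$$\frac\ell z\big(1-4\kappa^{-3/4}\big)\le s_0+3\kappa^{-3/4}\le s_0\big(1+3\kappa^{-1/4}\big).$$

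Hence $s_0\ge(1-o(1))\ln(y/z)$. Together, these swings last at least $(1-o(1))\ln\frac b{4\delta}$. Adding the time of the last entry into $[-b,b]$ gives $S\ge D+(1-o(1))L$. $\square$

### C. Upper Bound in Proposition 3

Fix $p\in(1,2)$ and a small $A>0$. Take

$$\alpha(\Theta)=A\Big(\frac\Theta{2\pi}\Big)^{p-1},\qquad k=\frac{a-A}{W}.$$

Since $A\le kW$, the set $\|\boldsymbol\omega\|\le W$ is invariant. If $W^2\le a-A$, then (3) gives $\|\boldsymbol\tau\|\le\lambda(A+\max\{kW,W^2\})=\bar\tau$. For spherical inertia, the gyroscopic term vanishes and no condition on $W$ is needed.

Let $\mathcal U=\int_0^\Theta\alpha=\Theta\alpha/p$, $H=\mathcal U+\frac12\|\boldsymbol\omega\|^2$, and $Z=\frac12\Theta^2$. Then $\dot H=-k\|\boldsymbol\omega\|^2$. For $\Theta<2\pi$, we have $\dot Z=\Theta\boldsymbol u^T\boldsymbol\omega$ and

$$\ddot Z+k\dot Z+p\,\mathcal U=(\boldsymbol u^T\boldsymbol\omega)^2+\tfrac\Theta2\cot\tfrac\Theta2\,\|\boldsymbol u\times\boldsymbol\omega\|^2\le\|\boldsymbol\omega\|^2. \tag{23}$$

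Passages through $\Theta=2\pi$ with $\boldsymbol\omega\ne\boldsymbol0$ are isolated, and $\dot Z$ jumps downward at them. The state with $\Theta=2\pi$ and $\boldsymbol\omega=\boldsymbol0$ occurs at most once. Otherwise $H$ would be constant between two occurrences, which contradicts $\|\dot{\boldsymbol\omega}\|=A$ at that state. As this state is approached or left, $\dot Z$ tends to zero. The inequality in (23) therefore holds along every solution in the sense of distributions.

Adapting the Lyapunov functions of [8], [9], we put $c=2k/(2+p)$, so that $k-c=cp/2$, and define

$$V_1=\mathcal U+\tfrac12\|\boldsymbol\omega+c\Theta\boldsymbol u\|^2=H+c\dot Z+c^2Z,\qquad V_0=V_1+c(k-c)Z.$$

Below, $C$ is independent of $\varepsilon$ and of the initial state. Since $Z\le C\,\mathcal U$, (23) gives

$$\dot V_0\le-cpH\le-V_0/C.$$

So $\Theta$ decays exponentially, uniformly over the initial states. Next, using $\|\boldsymbol\omega\|\le C\sqrt{V_1}$ and $\Theta^{p/2}\le C\sqrt{V_1}$, we obtain

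$$\dot V_1\le-cp\Big(V_1-\frac c2\dot Z-c^2Z\Big)\le\big(-cp+C\Theta^{1-p/2}\big)V_1.$$

The function $\Theta^{1-p/2}$ has a uniformly bounded integral. Therefore $\mathcal U\le V_1\le Ce^{-cpt}$, and $\Theta\le Ce^{-ct}$. It follows that

$$T\le\frac{(2+p)W}{2(a-A)}\,L+O(1).$$

Letting $\varepsilon\to0$, and then $p\to1$ and $A\to0$, completes the proof. $\square$
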